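# BI-CROSS-VALIDATION OF THE SVD: A SHARP ORACLE INEQUALITY FOR NEARLY LOW RANK SIGNALS IN I.I.D. NOISE

Claude

*Autonomous unpublished manuscript*

This article determines the rank that bi-cross-validation (BCV) selects for a truncated singular value decomposition (SVD). The noise is i.i.d. with four moments, and the held out and retained blocks have dimensions of order $n$. The signal is any matrix within $o(\sqrt n)$, in operator norm, of one having rank $o(n)$. We require the splits to divide its leading singular subspaces evenly, which for Gaussian noise can be arranged by a random rotation. We find the exact asymptotic worst case ratio of the loss at the selected rank to the loss at the best rank. That ratio exceeds one for every ordinary fold scheme, and an explicit penalty reduces it to one. For Gaussian noise we give finite sample bounds, and we show that no scale invariant rule attains the ratio one when the two $o(\cdot)$ conditions are relaxed to small constant multiples.

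**1. Introduction.** A large data matrix $X\in\mathbb R^{m\times n}$ is often smoothed by keeping the first $k$ terms of its SVD, giving $\widehat X^{(k)}$. When $X=\mu+Z$ is signal plus noise, the rank we would like to use is a minimizer $k^{\rm opt}$ of the loss
$$L(k)=\|\widehat X^{(k)}-\mu\|_F^2 .$$
Owen and Perry (2009), extending Gabriel (2002), choose $k$ by holding out an $r\times s$ block and predicting it from the other three blocks. They analyze the expected score under Gaussian noise, partly informally, for true and fitted ranks in $\{0,1\}$. They leave the choice of holdout size open.

Perry (2009) found the limit of the expected score for a fixed number of weak factors in Gaussian noise. He also found the holdout size for which the minimizer of that expectation tracks $k^{\rm opt}$. A user, however, minimizes one realized curve over all ranks, and the signal may have many components of widely different sizes.

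Our main goal is to analyze that realized minimizer $\hat k$. Under the assumptions in the abstract, made precise in Section 3, we prove that with probability tending to one
$$L(\hat k)\le(\Lambda+o(1))\min_k L(k).\tag{1.1}$$
The constant $\Lambda$ is explicit and cannot be lowered. The signal may have full rank, and its leading singular values may be tied or arbitrarily large. No cap is placed on the candidate ranks. For Gaussian noise, rotated data and a signal of rank $q=o(n)$, the remainder in (1.1) is of order $\sqrt{(q+1)/n}$ in probability.

Our second goal is to remove the need for a special holdout size. For square matrices, $\Lambda$ is about 1.08 for $(2\times2)$-fold BCV and 1.61 for $(3\times3)$-fold BCV. We give a penalty, requiring no estimate of the noise level, that makes $\Lambda=1$ for any fixed numbers of folds.

Section 2 collects the random matrix theory we need. Section 3 defines the criterion and the conditions on the signal. Section 4 finds the increments of the BCV curve. Section 5 proves the main result, Theorem 2. Section 6 shows that the condition on the signal cannot be relaxed, and Section 7 lists some remaining problems.

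1.1. *Related methods.* The closest work is Chapter 6 of Perry (2009), which describes its result as a weak form of consistency. The threshold $\delta_*$ below, the threshold $\tau$ for unpenalized BCV, and the holdout size that equates them are all due to Perry. Owen and Wang (2016) use that holdout size in factor analysis. They appeal to the observed stability of the BCV curve to pass from the expected curve to the realized one.

The threshold $\delta_*$ was also obtained by Gavish and Donoho (2014) and Onatski (2015). Donoho, Gavish and Romanov (2023) attain the oracle loss by thresholding singular values. They allow correlated noise, which we do not, but their signal has fixed rank and fixed singular values. Zeng, Xia and Zhang (2019) study a different cross-validation scheme, aimed at the true number of factors. The idea of correcting cross-validation for the size of its training set appears in Burman (1989) and Arlot (2008).

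The formulas for outlying singular values and vectors at fixed rank are in Benaych-Georges and Nadakuditi (2012). Huang (2014) reaches rank $o(n)$ for symmetric matrices by showing that the noise resolvent is nearly scalar on the signal subspace. Shmalo (2026) develops that approach for rectangular matrices. Our Lemmas 1 and 3 use the same idea. BCV requires, in addition, control of the interactions between fitted components, uniformly in the signal strength.

**2. Background random matrix theory.** Throughout, the $Z_{ij}$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment. The selected rank is unchanged by rescaling $X$, so the variance need not be known.

Fix a shape constant $\gamma\in(0,1)$ and a tolerance $\eta\in(0,\sqrt\gamma/2]$. The letters $c$ and $\kappa$ denote small and large positive constants that may change between uses. They, and the constants in $O(\cdot)$, depend only on $\gamma$, $\eta$ and the noise law. We write $O_0(\cdot)$ when there is no dependence on $\eta$. Unmarked norms, and error terms for vectors and matrices, refer to the Euclidean and operator norms. The $k$th singular value is $\sigma_k(\cdot)$. The matrix theorems of Weyl, Mirsky, Sylvester and Ostrowski are in Horn and Johnson (2013), and the concentration inequalities are in Ledoux (2001).

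Let $W$ be $m_0\times n_0$ with $\gamma n\le m_0,n_0\le 2n/\gamma$, and put
$$a=\sqrt{m_0/n},\qquad b=\sqrt{n_0/n},\qquad z_0=a+b,\qquad \mathcal W=\begin{pmatrix}0&W\\W'&0\end{pmatrix}.$$
Suppose for now that $\sqrt n\,W$ is a noise matrix. Let $\nu_1$ and $\nu_2$ be the symmetric laws on $[-z_0,z_0]$ whose squares are the Marchenko–Pastur laws for $WW'$ and $W'W$. We use three standard facts.

- The spectral distributions of $WW'$ and $W'W$ approach those laws in probability. For bounded noise their expected moments converge too [Bai and Silverstein (2010)].
- $\|W\|-z_0\to0$ in probability [Yin, Bai and Krishnaiah (1988)].
- The expected spectral distributions are within $O_0(n^{-1/2})$ of those laws in Kolmogorov distance [Götze and Tikhomirov (2010), Theorem 1.1].

For $z>z_0$ let $g_i(z)=\int(z-t)^{-1}d\nu_i(t)$, and define $x=x(z)>\sqrt{ab}$ by the first equation below. The Marchenko–Pastur equation gives the other two:
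$$z^2=x^2+a^2+b^2+\frac{a^2b^2}{x^2},\qquad zg_1=1+\frac{b^2}{x^2},\qquad zg_2=1+\frac{a^2}{x^2}.\tag{2.1}$$
With a dot for $d/dz$, it follows that
$$g_i\ge\frac1z,\qquad g_1g_2=\frac1{x^2},\qquad -\frac{\dot g_1}{g_1}-\frac{\dot g_2}{g_2}=\frac2\phi,\quad\text{where }\phi=\frac{x^4-a^2b^2}{x^2z}.\tag{2.2}$$
Also $x^2-ab=x(z^2-z_0^2)^{1/2}$ and $-\dot g_1=g_1/z+2b^2/(x^4-a^2b^2)$, with a similar formula for $g_2$. Hence
$$x^2-ab=O_0(\sqrt\eta)\quad\text{and}\quad 1/|\dot g_i|=O_0(\sqrt\eta)\qquad\text{for }z_0<z\le z_0+4\eta.\tag{2.3}$$

For subspaces $U\subset\mathbb R^{m_0}$ and $V\subset\mathbb R^{n_0}$ with projections $\Pi_U$ and $\Pi_V$, let $\Pi={\rm diag}(\Pi_U,\Pi_V)$. For any $W$ of this size define
$$d(W;U,V)=\sup_{p\ge1}\frac{\|\Pi(\mathcal W^p-\Gamma_p)\Pi\|}{(z_0+2\eta)^p},\qquad \Gamma_p={\rm diag}\Big(I_{m_0}\!\int t^pd\nu_1,\ I_{n_0}\!\int t^pd\nu_2\Big).$$
In particular $\Gamma_1=0$ and $\Gamma_2={\rm diag}(b^2I,a^2I)$.

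LEMMA 1. *Let $\sqrt n\,W$ be a noise matrix, and let $U,V$ be fixed subspaces of dimension at most $q$.*

(a) *With probability tending to one, $\|W\|\le z_0+\eta/2$ and $\sigma_{\lceil cn\rceil}(W)\ge z_0-\eta/2$. For Gaussian noise the probability is at least $1-\kappa e^{-cn}$.*

(b) *If $q=o(n)$, then $d(W;U,V)\to0$ in probability, uniformly in $U$ and $V$.*

(c) *For Gaussian noise and $1\le t\le cn$, we have $d(W;U,V)\le\kappa\sqrt{(q+t)/n}$ with probability at least $1-\kappa e^{-t}$.*

PROOF. Part (a) follows from the first two facts above, and from Gaussian concentration of singular values about their medians.

For the other parts, the unit sphere in the range of $\Pi$ has a $1/4$-net of at most $9^{2q}$ points. The norm of a symmetric operator on that range is at most twice its largest absolute quadratic form on the net.

For (c), let $z_1=z_0+\eta$, and let $h_p$ clip its argument to $[-z_1,z_1]$ and then take the $p$th power. On the event in (a), $h_p(\mathcal W)=\mathcal W^p$. A Lipschitz function keeps its Lipschitz constant when applied to symmetric matrices with the Frobenius norm. So for a unit vector $w$, the form $w'h_p(\mathcal W)w$ is $\sqrt2\,pz_1^{p-1}$-Lipschitz in $W$.

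By rotation invariance, $\mathbb Eh_p(\mathcal W)$ is block diagonal with scalar blocks. As $h_p$ has total variation $2z_1^p$, the third fact puts this mean within $O(z_1^pn^{-1/2})$ of $\Gamma_p$. Gaussian concentration over the net now gives
$$\|\Pi(h_p(\mathcal W)-\Gamma_p)\Pi\|\le\kappa pz_1^p\sqrt{(q+t+p)/n}$$
except with probability $2e^{-t-p}$. A union bound over $p$ proves (c).

For (b), pass to a subsequence on which $a$ and $b$ converge. By (a) it is enough to treat each fixed $p$. A noise entry is the sum of a bounded standardized variable and a centered variable with finite fourth moment and arbitrarily small variance. By the second fact, the latter part contributes arbitrarily little to $W$ in operator norm. We may therefore assume that the noise is bounded.

An off-diagonal entry of $\mathbb E\mathcal W^p$ is a sum of terms of order $n^{-p/2}$, over walks with given distinct ends that use each of their edges at least twice. If the graph of such a walk is a tree, some edge is used an odd number of times, so there are at most $(p+1)/2$ vertices. Otherwise there are at most $p/2$. Two vertices are given, so the entry is at most of order $n^{-3/2}$. The diagonal entries within a block are equal, and converge to the moment of the corresponding $\nu_i$. Thus $\|\mathbb E\mathcal W^p-\Gamma_p\|\to0$ for every $p$.

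Fix $z>z_0+2$ and a unit vector $w$. The function
$$F(W)=\max_{\|y\|\le1}\{2w'y-y'(z-\mathcal W)y\}$$
is convex and 1-Lipschitz. On $\Omega=\{\|W\|\le z_0+1\}$ it equals $w'(z-\mathcal W)^{-1}w\in[0,1]$. By Talagrand's inequality, it is within $\xi$ of its median except with probability $4e^{-c'n\xi^2}$, where $c'$ depends on the bound on the noise.

Since $\mathbb P(\Omega)\to1$ and $\mathbb E(w'\mathcal W^pw)^2\le\|\mathbb E\mathcal W^{2p}\|$ is bounded, a power series expansion gives
$$\mathbb E(F;\Omega)-w'{\rm diag}(g_1(z)I,g_2(z)I)w\to0$$
uniformly in $w$. This locates the median. A union bound over the net, with $q=o(n)$, shows that $\|\Pi\{(z-\mathcal W)^{-1}-{\rm diag}(g_1I,g_2I)\}\Pi\|\to0$ in probability. Finally, on $[-z_0-1,z_0+1]$, $t^p$ is a uniform limit of linear combinations of the functions $(z-t)^{-1}$ with $z>z_0+2$. □

**3. Cross-validating the SVD.**

3.1. *Leaving out a submatrix.* A split holds out $r$ rows and $s$ columns. After reordering,
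$$X=\begin{pmatrix}A&B\\C&D\end{pmatrix},$$
where $A$ is $r\times s$ and $D$ is $m_1\times n_1$, with $m_1=m-r$ and $n_1=n-s$. Let $D=\sum_j\sigma_ju_jv_j'$ be an SVD, chosen as a function of $D$ alone. The rank $k$ prediction of $A$ is
$$B(\widehat D^{(k)})^+C=\sum_{j\le k}T_j,\qquad T_j=\sigma_j^+(Bv_j)(C'u_j)',$$
where $+$ denotes the Moore–Penrose inverse. Define ${\rm BCV}_\omega(k)$ as the average over splits of
$$\Big\|A-\sum_{j\le k}T_j\Big\|_F^2+\omega\sum_{j\le k}\|T_j\|_F^2.\tag{3.1}$$
The criterion of Owen and Perry (2009) is the case $\omega=0$. Let $\hat k$ be any minimizer over $0\le k\le\min(m_1,n_1)$.

Our standing assumptions are that there are at most $1/\gamma$ splits, all of the same shape and chosen independently of $Z$, and that
$$\gamma n\le r,s,m_1,n_1\le n/\gamma,\qquad 0\le\omega\le1-\gamma.\tag{3.2}$$
This covers a single holdout, and $(h\times\ell)$-fold BCV with equal folds for fixed $h,\ell\ge2$. We write
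$$\rho=\frac{m_1n_1}{mn},\qquad\chi=\frac{m+n}{\sqrt{mn}},\qquad\chi_1=\frac{m_1+n_1}{\sqrt{m_1n_1}},\qquad\delta_k=\frac{\sigma_k(\mu)^2}{\sqrt{mn}}.$$

3.2. *Signals and splits.* Fix an SVD of $\mu$. Let $U_q$ and $V_q$ hold its first $q$ left and right singular vectors. A split divides their rows into held out parts $U_{q1},V_{q1}$ and retained parts $U_{q2},V_{q2}$. Let $\beta_q$ be the largest value over splits of
$$\max\{\|U_{q2}'U_{q2}-(m_1/m)I\|,\ \|V_{q2}'V_{q2}-(n_1/n)I\|\},$$
with $\beta_0=0$. Our error bounds depend on the signal through
$$\varepsilon=\min_{q\ge0}\Big\{\sqrt{\frac{q+1}n}+\frac{\sigma_{q+1}(\mu)}{\sqrt n}+\beta_q\Big\}.\tag{3.3}$$
The term $\beta_q$ rules out the spike and stripe matrices of Owen and Perry (2009), where a split can remove a whole component. Let $\varepsilon_0=\varepsilon_0(\mu)$ be the same minimum without $\beta_q$.

LEMMA 2. (a) *$\varepsilon_0\to0$ if and only if $\min_kL(k)/(mn)\to0$ in probability.*

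(b) *If $\mu$ is replaced by $O_L\mu O_R'$, for independent uniform orthogonal $O_L$ and $O_R$, then $\varepsilon\le\kappa(\varepsilon_0+\sqrt{t/n})$ with probability at least $1-\kappa e^{-t}$.*

(c) *Suppose that for some $q=o(n)$ we have $\sigma_{q+1}(\mu)=o(\sqrt n)$, and the largest squared row norm of $U_q$ and $V_q$ is $o(1/\log(q+2))$. If the held out sets are uniformly random, then $\varepsilon\to0$ in probability.*

PROOF. Write $\mu=\mu^{(q)}+E$, where $\mu^{(q)}$ is the truncated SVD of $\mu$. The matrix $\widehat X^{(q)}-\mu^{(q)}$ has rank at most $2q$ and norm at most $2\|Z+E\|$. So
$$L(q)\le16q\|Z+E\|^2+2n\|E\|^2,\tag{3.4}$$
which proves one direction of (a).

Conversely, let $\varepsilon_0\ge\alpha$ along a subsequence, for some small $\alpha>0$. With $q=\lfloor\alpha^2n/8\rfloor$ we eventually have $\sigma_{q+1}(\mu)\ge\alpha\sqrt n/2$. For $k\le q/2$, the Eckart–Young bound
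$$L(k)\ge\sqrt{mn}\sum_{i>k}\delta_i\tag{3.5}$$
is at least of order $n^2$. For $k>q/2$, transpose if necessary so that $m\ge n$. The matrices $\widehat X^{(k)}-\mu$ and $Z$ agree on the first $k$ right singular vectors of $X$. So $L(k)$ is at least the sum of the $k$ smallest eigenvalues of $Z'Z$, which is of order $n^2$ by the Marchenko–Pastur law.

For (b) and a fixed unit vector $w$, the quantity $\|U_{q2}w\|^2$ is a 2-Lipschitz function of a uniform point on the sphere, with mean $m_1/m$. Spherical concentration and a net give $\beta_q\le\kappa\sqrt{(q+t)/n}$ with the stated probability.

For (c), let $\lambda$ be the largest squared row norm. The matrix Chernoff bound for sampling without replacement [Tropp (2011), Theorem 2.2] gives $\mathbb P(\beta_q>\xi)\le\kappa q\exp(-c\xi^2/\lambda)$ for small $\xi$. □

The rotation in (b) was suggested by Owen and Perry (2009). Applied to $X$, it changes neither the loss nor the law of Gaussian noise. Below we treat the splits and the rotation as fixed. Random ones are handled by conditioning.

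**4. The increments of the BCV curve.** In the lemmas and proofs of this section, $X$, $\mu$ and $Z$ are divided by $\sqrt n$. Theorem 1 is stated in the original units.

4.1. *Low rank plus noise.* Let $M$ and $W$ be $m_0\times n_0$. Let the columns and rows of $M$ lie in $q$-dimensional spaces $U$ and $V$. Suppose that
$$\|W\|\le z_0+\eta,\qquad\sigma_{K+q}(W)\ge z_0-\eta,\qquad d(W;U,V)\le\xi\le c.\tag{4.1}$$
Let $(\sigma_j,u_j,v_j)$ be the singular triples of $M+W$, and let $G_k=\sum_{j\le k}\sigma_j^+v_ju_j'$. For a given $k\le K$ we abbreviate
$$(\sigma,u,v)=(\sigma_k,u_k,v_k),\qquad G=G_{k-1},\qquad H=M-MGM.$$
The next lemma is deterministic. It needs no bound on $\|M\|$ and no gaps between singular values.

LEMMA 3. *Under (4.1), $\sigma\ge z_0-\eta$ and*
$$\|G\|,\ \|MG\|,\ \|GM\|=O_0(1),\qquad\|Mv\|,\ \|M'u\|,\ \|H\|=O_0(\sigma).\tag{4.2}$$

(a) *If $\sigma>z_0+3\eta$, then $k\le q$. With $x$ and $\phi$ evaluated at $z=\sigma$, we have $x=\sigma_k(M)(1+O(\xi))$ and*
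$$\begin{aligned}u'Mv&=\phi+O(\xi\sigma),\\(\|Mv\|^2+a^2)(\|M'u\|^2+b^2)&=x^4+O(\xi\sigma^4),\\(Mv)'H(M'u)&=x^2\phi+O(\xi\sigma^3).\end{aligned}$$

(b) *Otherwise $\sigma_k(M)^2\le ab+O_0(\sqrt\eta)$ and $\|Mv\|^2+\|M'u\|^2=O_0(\sqrt\eta)$.*

PROOF. Weyl's inequality gives $\sigma\ge\sigma_{K+q}(W)$. Put $D=M+W$. Then $DG$ and $GD$ are projections, $\|G\|\le1/\sigma$ and $\|D-DGD\|=\sigma$. Substituting $M=D-W$ gives (4.2). In particular,
$$H=(D-DGD)-W+WGD+DGW-WGW.$$

*Singular values.* Form $\mathcal M$ from $M$ as $\mathcal W$ is formed from $W$. For $z\ge z_0+3\eta$ let $\mathcal R=(z-\mathcal W)^{-1}$, and let $\lambda_k$ be the $k$th largest eigenvalue of $\mathcal R^{1/2}\mathcal M\mathcal R^{1/2}$. By Sylvester's law of inertia, $\sigma_k-z$ has the same sign as $\lambda_k-1$.

That matrix has the same nonzero eigenvalues as $S^{1/2}\mathcal MS^{1/2}$, where $S=\Pi\mathcal R\Pi$. A power series expansion shows that $S$ is within $O(\xi/z)$ of $S_0={\rm diag}(g_1\Pi_U,g_2\Pi_V)$. By (2.2), $S$ lies between $(1-\kappa\xi)S_0$ and $(1+\kappa\xi)S_0$, and $S_0^{1/2}\mathcal MS_0^{1/2}=\mathcal M/x(z)$. Ostrowski's theorem gives
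$$\lambda_k=(1+O(\xi))\,\sigma_k(M)/x(z).$$
Taking $z=\sigma$ in case (a), and $z=z_0+3\eta$ with (2.3) in case (b), proves the claims about $\sigma_k(M)$.

*Case (b).* Let $\psi_j$ stack $u_j$ above $v_j$. Then $w_j=\mathcal M\psi_j$ stacks $Mv_j$ above $M'u_j$, and $w_j=(\sigma_j-\mathcal W)\psi_j$. Take $z=z_0+4\eta$. For $|t|\le z_0+\eta$ we have $|\sigma-t|\le3(z-t)$. Since $w_k$ is in the range of $\Pi$,
$$18\ge w_k'(z-\mathcal W)^{-2}w_k\ge\Big(\min_i|\dot g_i(z)|-O(\xi)\Big)\|w_k\|^2.$$
Now (2.3) completes the proof of (b).

*Case (a).* Let $\Psi=(\psi_1,\dots,\psi_k)$ and $\Sigma={\rm diag}(\sigma_1,\dots,\sigma_k)$. The matrix
$$Y=\mathcal M\Psi\Sigma^{-1}=\Psi-\mathcal W\Psi\Sigma^{-1}$$
satisfies $\Pi Y=Y$ and $\|Y\|\le2\sqrt2$, however large the signal is. Iterating,
$$\Psi=\sum_{p\ge0}\mathcal W^pY\Sigma^{-p}.\tag{4.3}$$
Multiply by $\Pi$ and replace $\Pi\mathcal W^p\Pi$ by $\Gamma_p\Pi$. The errors are bounded by a geometric series, so the matrices with the following columns satisfy
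$$\big(\Pi_Uu_j-g_1(\sigma_j)Mv_j\big)_{j\le k}=O(\xi),\qquad\big(\Pi_Vv_j-g_2(\sigma_j)M'u_j\big)_{j\le k}=O(\xi).\tag{4.4}$$

Next insert (4.3) twice into $\Psi'\Psi=2I$ and make the same replacement. The last column reads
$$2\cdot1_{j=k}=\alpha_{1j}(Mv_j)'Mv+\alpha_{2j}(M'u_j)'M'u+e_j,\qquad\alpha_{ij}=\int\frac{d\nu_i(t)}{(\sigma_j-t)(\sigma-t)},$$
where the vector $(e_j)_{j\le k}$ is $O(\xi)$ and $0<\alpha_{ij}=O(1/(\sigma_j\sigma))$.

Use (4.4) to replace $Mv_j$ by $\Pi_Uu_j/g_1(\sigma_j)$ in the first term. The error vector is $O(\xi)$, because $\alpha_{1j}/g_1(\sigma_j)=O(1/\sigma)$ and $\|Mv\|=O(\sigma)$. In the second term replace $M'u$ by $\Pi_Vv/g_2(\sigma)$. The error vector is again $O(\xi)$, because $\sigma_j\alpha_{2j}/g_2(\sigma)=O(1)$ and the vectors $M'u_j/\sigma_j$ form a block of $Y$. Therefore
$$2\cdot1_{j=k}=\Big\{\frac{\alpha_{1j}}{g_1(\sigma_j)}+\frac{\alpha_{2j}}{g_2(\sigma)}\Big\}u_j'Mv+\tilde e_j,\qquad(\tilde e_j)_{j\le k}=O(\xi).$$
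The factor in braces is at least $1/(2\sigma)$, and for $j=k$ it equals $2/\phi$ by (2.2). Hence
$$u'Mv=\phi+O(\xi\sigma),\qquad\sum_{j<k}(u_j'Mv)^2=O(\xi^2\sigma^2).\tag{4.5}$$

By (4.4), $u'Mv=g_1(\sigma)\|Mv\|^2+O(\xi\sigma)$. With (2.1) this yields
$$\|Mv\|^2+a^2=x^2\,\frac{x^2+a^2}{x^2+b^2}+O(\xi\sigma^2).$$
The same holds for $\|M'u\|^2+b^2$ with $a$ and $b$ exchanged. Multiplying gives the second formula in (a).

For the third, $G$ annihilates everything orthogonal to $u_1,\dots,u_{k-1}$. So (4.5) and $\|MG\|=O(1)$ give $u'MGMv=O(\xi\sigma)$, and hence $u'Hv=\phi+O(\xi\sigma)$. Since $H=\Pi_UH\Pi_V$, (4.2) and (4.4) give
$$(Mv)'H(M'u)=\frac{u'Hv+O(\xi\sigma)}{g_1(\sigma)g_2(\sigma)}=x^2\phi+O(\xi\sigma^3).\qquad\square$$

4.2. *Partitioning $X$.* From here through Section 5, $q$ attains the minimum in (3.3). Put $E=\mu-\mu^{(q)}$ and $W=Z+E$, so that $q+1\le\varepsilon^2n$ and $\|E\|\le\varepsilon$. For one split, let $M$ be the retained block of $\mu^{(q)}$, and put $P=U_{q1}U_{q2}^+$ and $Q=(V_{q1}V_{q2}^+)'$. When $\beta_q$ is small, $U_{q2}$ and $V_{q2}$ have full column rank, and
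$$A=PMQ+W_{11},\quad B=PM+W_{12},\quad C=MQ+W_{21},\quad D=M+W_{22}.\tag{4.6}$$
This is the factorization behind the self-consistency lemma of Owen and Perry (2009).

Let $U,V$ be the column spaces of $U_{q2},V_{q2}$, and let $U^\circ,V^\circ$ be those of $U_{q1},V_{q1}$. Let $\widehat U,\widehat V$ be spanned by the first $K$ left and right singular vectors of $D$. We use the notation of Section 4.1 for $D$, so $a^2=m_1/n$ and $b^2=n_1/n$. Put $\theta=rs/(m_1n_1)$.

LEMMA 4. *Suppose that $\varepsilon\le\xi$, that $\|W\|=O(1)$, that $(M,W_{22})$ satisfies (4.1), and that*
$$d(W_{12};U^\circ,\widehat V),\quad d(W_{21};\widehat U,V^\circ),\quad d(W_{11};B\widehat V,C'\widehat U)\ \le\ \xi.\tag{4.7}$$
*Then for every $k\le K$, with $\langle\cdot,\cdot\rangle$ the Frobenius inner product,*
$$\begin{aligned}\|T_k\|_F^2&=\theta\sigma^{-2}(\|Mv\|^2+a^2)(\|M'u\|^2+b^2)+O(\xi\sigma^2),\\\langle A-BGC,T_k\rangle&=\theta\sigma^{-1}(Mv)'H(M'u)+O(\xi\sigma^2).\end{aligned}$$

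PROOF. Since $U_{q1}'U_{q1}=(r/m_1)U_{q2}'U_{q2}+O(\xi)$, we have $P'P=(r/m_1)\Pi_U+O(\xi)$. The cases $p=1,2$ of the first bound in (4.7) then give
$$P'Bv=\frac r{m_1}Mv+O(\xi\sigma),\qquad\Pi_{\widehat V}W_{12}'Bv=\frac rn\,v+O(\xi\sigma).\tag{4.8}$$
Hence $\|Bv\|^2=(r/m_1)(\|Mv\|^2+a^2)+O(\xi\sigma^2)$. The transposed statements hold for $C'u$, and the first formula follows.

The inner product is $(Bv)'(A-BGC)(C'u)/\sigma$, and by (4.6)
$$A-BGC=PHQ+W_{11}-W_{12}GC-PMGW_{21}.$$
Place each term between $(Bv)'$ and $C'u$, both of which are $O(\sigma)$. By (4.8) and (4.2), the first gives $\theta(Mv)'H(M'u)+O(\xi\sigma^3)$. The second gives $O(\xi\sigma^2)$ by (4.7). The third gives $O(\xi\sigma^2)$ by (4.8), because $G=\Pi_{\widehat V}G$, $v'G=0$ and $\|GC\|=O(1)$. The fourth is bounded in the same way, using $Gu=0$ and $\|PMG\|=O(1)$. □

4.3. *Small ranks.* Write $\Delta L(k)=L(k)-L(k-1)$, and similarly for ${\rm BCV}_\omega$. Define
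$$\begin{aligned}f_L(\delta)&=\chi+3/y-y,&&\text{with }y=\max(\delta,1),\\f_B(\delta)&=\frac{2-(1-\omega)y^2}{y+\chi_1+1/y},&&\text{with }y=\max(\sqrt\rho\,\delta,1).\end{aligned}$$

THEOREM 1. *Assume (3.2) and fix $\zeta\in(0,1)$. Let $\mathcal E(K,\xi)$ be the event that, for all $1\le k\le K$,*
$$\begin{aligned}\Big|\frac{\Delta L(k)}{\sqrt{mn}}-f_L(\delta_k)\Big|&\le\xi(1+\delta_k)+\zeta\,1\{\delta_k\le1+\zeta\},\\\Big|\frac{\sqrt{m_1n_1}}{rs}\Delta{\rm BCV}_\omega(k)-f_B(\delta_k)\Big|&\le\xi(1+\delta_k)+\zeta\,1\{\sqrt\rho\,\delta_k\le1+\zeta\}.\end{aligned}$$

(a) *If $\varepsilon\to0$ and $K=o(n)$, then $\mathbb P(\mathcal E(K,\xi))\to1$ for every $\xi>0$.*

(b) *If the noise is Gaussian, $t\ge1$ and $\xi=\varepsilon+\sqrt{(K+t)/n}\le c$, then $\mathbb P(\mathcal E(K,\kappa\xi))\ge1-\kappa e^{-t}$. Here $c$ and $\kappa$ depend only on $\gamma$ and $\zeta$.*

PROOF. Let $\mathcal G(K,\xi)$ be the event that the hypotheses of Lemma 4 hold for every split and that $(\mu^{(q)},W)$ satisfies (4.1). We first show that $\mathcal G$ has the probabilities claimed for $\mathcal E$, taking $\xi$ small in (a).

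The spaces $\widehat U,\widehat V$ depend only on $Z_{22}$, and $B\widehat V,C'\widehat U$ do not depend on $Z_{11}$. So Lemma 1 applies, conditionally where needed, to $Z$ and to each of its blocks, with subspaces of dimension at most $\max(K,q)$. Adding $E$ moves singular values by at most $\varepsilon\le\eta/2$. It moves the $p$th powers in the definition of $d$ by at most $p\varepsilon(z_0+\eta)^{p-1}$, and so changes $d$ by $O(\varepsilon)$. This gives the required probabilities.

Now work on $\mathcal G(K,\xi)$. The increment of (3.1) for one split is $(1+\omega)\|T_k\|_F^2-2\langle A-BGC,T_k\rangle$. In case (a) of Lemma 3, Lemma 4 shows that it equals
$$\theta\,\frac{2a^2b^2-(1-\omega)x^4}{x^2+a^2+b^2+a^2b^2/x^2}+O(\xi\sigma^2).\tag{4.9}$$
For $k\le q$, the bound on $\beta_q$ gives $\sigma_k(M)=\sqrt\rho\,\sigma_k(\mu)(1+O(\xi))$. Thus $x^2/(ab)=\sqrt\rho\,\delta_k(1+O(\xi))$. Also $\sigma^2=O(1+\delta_k)$ and $f_B$ is Lipschitz. So (4.9) is $\theta ab\,f_B(\delta_k)+O(\xi(1+\delta_k))$.

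In case (b) of Lemma 3, the increment is $\theta(1+\omega)a^2b^2/z_0^2+O_0(\sqrt\eta)+O(\xi)$. The leading term is that of (4.9) at $x^2=ab$. Moreover $\sqrt\rho\,\delta_k\le1+O_0(\sqrt\eta)$. This follows from Lemma 3 when $k\le q$, and from $\delta_k=O(\varepsilon^2)$ when $k>q$. So the increment is $\theta ab\,f_B(\delta_k)+O_0(\sqrt\eta)+O(\xi)$.

For the loss, apply Lemma 3 to $X=\mu^{(q)}+W$, now with $a^2=m/n$ and $b=1$. We have
$$\Delta L(k)=\sigma^2-2\sigma u'\mu^{(q)}v+O(\xi\sigma).$$
In case (a) this is $a^2+b^2+3a^2b^2/x^2-x^2+O(\xi\sigma^2)$, which equals $ab\,f_L(\delta_k)+O(\xi(1+\delta_k))$. In case (b) it is $z_0^2+O_0(\eta^{1/4})+O(\xi)$, while $z_0^2=ab\,f_L(1)$ and $\delta_k\le1+O_0(\sqrt\eta)$.

Choose $\eta$ so that all the $O_0$ terms, after normalization, are below $\zeta$. Multiplying by $n$ restores the original units and gives $\mathcal G(K,\xi)\subset\mathcal E(K,\kappa\xi)$. □

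For $\mu=0$, $\omega=0$ and $k=1$, the increment is asymptotic to $rs/(\sqrt{m_1}+\sqrt{n_1})^2$. This agrees with the expectation in equation (6.1) of Owen and Perry (2009).

4.4. *Large ranks.* It remains to rule out a second minimum far out on either curve.

LEMMA 5. *Let $K\ge\kappa\varepsilon^2n$, for a sufficiently large $\kappa$. On $\mathcal G(K,\xi)$, outside an event of probability $O(1/n)$, we have $L(k)>L(q)$ and ${\rm BCV}_\omega(k)>{\rm BCV}_\omega(q)$ for all $k>K$. For Gaussian noise the exceptional probability is $O(e^{-cn})$.*

PROOF. For $q<j\le K$, the $j$th singular values of $X$ and of $D$ lie within $\eta$ of their respective edges $z_0$. By Mirsky's inequality, for $k>K$,
$$L(k)\ge\sum_{q<j\le K}(\sigma_j(X)-\sigma_j(\mu))^2\ge cK.$$
On the other hand $L(q)=O(\varepsilon^2n)$ by (3.4). This settles the loss.

For one split put $J_k=\mu_{11}-BG_kC$. The matrix $J_q-E_{11}=PMQ-BG_qC$ has rank at most $2q$. Its norm is $O(1)$, by the decomposition in the proof of Lemma 4 and (4.2) at $k=q+1$. Thus $\|J_q\|_F^2=O(\varepsilon^2n)$.

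Let $z$ be a vector of unit variance noise entries, and let $w$ and $F$ be a fixed vector and matrix. Then $\|w+Fz\|^2$ has mean $\|w\|^2+\|F\|_F^2$, and its second moment is at most $\kappa$ times its squared mean. By the Paley–Zygmund inequality, it is at least $\|F\|_F^2/2$ with probability at least $c$.

Apply this to the independent rows of $BG_k$ given $D$, and then to the independent columns of $J_k$ given $B$ and $D$. By Hoeffding's inequality for the numbers of successes, outside probability $O(ne^{-cn})$,
$$\|J_k\|_F^2\ge c\|BG_k\|_F^2\ge c^2\|G_k\|_F^2\ge c^3K\qquad\text{for all }k>K.$$

Finally, $\|A-BG_kC\|_F^2=\|Z_{11}\|_F^2+\|J_k\|_F^2+2\langle Z_{11},J_k\rangle$. The block $Z_{11}$ is independent of $J_k$ and has entries of variance $1/n$. Markov's inequality for the fourth moment gives $|\langle Z_{11},J_k\rangle|\le\|J_k\|_F$ for all $k$, outside probability $O(1/n)$. For Gaussian noise that probability is $O(ne^{-n/2})$.

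So the squared error, less $\|Z_{11}\|_F^2$, is $O(\varepsilon^2n)$ at rank $q$ and at least $cK-2$ at every rank $k>K$. Since $\varepsilon^2n\ge1$ and the penalty is nondecreasing in $k$, the result follows. □

**5. The selected rank.** The functions $f_L$ and $f_B$ change sign at
$$\delta_*=\frac{\chi+\sqrt{\chi^2+12}}2\ \ge3\qquad\text{and}\qquad\tau=\sqrt{\frac2{\rho(1-\omega)}},$$
respectively. Let $N(x)=\#\{i:\delta_i>x\}$, and put
$$R(\delta)=\frac{\chi\delta+3}{\delta^2},\qquad\Lambda=\max\{R(\tau),\,1/R(\tau)\}.$$
The function $R$ is decreasing, $R(\delta_*)=1$, and $f_L(\delta)=\delta(R(\delta)-1)$ for $\delta\ge1$.

THEOREM 2. *Let the noise be i.i.d. as in Section 2, and assume (3.2). Let $\mathcal S(\xi)$ be the event that*
$$N(\tau+\xi)\le\hat k\le N(\tau-\xi),\qquad N(\delta_*+\xi)\le k^{\rm opt}\le N(\delta_*-\xi),\tag{5.1}$$
$$L(\hat k)\le(\Lambda+\xi)\,L(k^{\rm opt}).\tag{5.2}$$

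(a) *If $\varepsilon\to0$, then $\mathbb P(\mathcal S(\xi))\to1$ for every $\xi>0$.*

(b) *If the noise is Gaussian, $t\ge1$ and $\xi=\varepsilon+\sqrt{t/n}\le c$, then $\mathbb P(\mathcal S(\kappa\xi))\ge1-\kappa e^{-t}$. Here $c$ and $\kappa$ depend only on $\gamma$.*

(c) *Suppose that $\chi$ and $\tau$ converge. For every $\xi>0$ there are rank one signals with $\varepsilon\to0$ for which $\mathbb P\{L(\hat k)\ge(\Lambda-\xi)L(k^{\rm opt})\}\to1$.*

PROOF. The explicit formulas give a constant $c_0>0$, depending only on $\gamma$, with
$$|f_B(\delta)|\ge c_0(1+\delta)\min(1,|\delta-\tau|),\qquad|f_L(\delta)|\ge c_0(1+\delta)\min(1,|\delta-\delta_*|).$$
Take $\zeta=\min(1/10,c_0/8)$. Each indicator in Theorem 1 then vanishes within distance $1/4$ of the corresponding threshold. So on $\mathcal E(K,\xi_1)$ with $\xi_1<c_0/8$, and for $k\le K$, the increment $\Delta{\rm BCV}_\omega(k)$ has the sign of $\tau-\delta_k$ whenever $|\tau-\delta_k|>\xi_1/c_0$. The same holds for $\Delta L(k)$ with $\delta_*$ in place of $\tau$.

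For (a), take $K=\lceil\varepsilon n\rceil$ and an arbitrarily small fixed $\xi_1$. For (b), take $K=\lfloor c_1n\rfloor$ with $c_1$ small, and $\xi_1=\kappa(\varepsilon+\sqrt{t/n})$. In either case $\mathcal E(q,\xi_1)$, $\mathcal E(K,c_0/10)$ and the conclusion of Lemma 5 hold together with the required probability.

As $\delta_k=O(\varepsilon^2)$ for $k>q$, both curves increase strictly from $q$ to $K$. By Lemma 5 both minimizers are therefore at most $q$. The $\delta_k$ are nonincreasing, so the signs of the first $q$ increments give (5.1) with $\xi=2\xi_1/c_0$.

For (5.2), let $\mathcal I$ be the set of $k$ with $\min(\hat k,k^{\rm opt})<k\le\max(\hat k,k^{\rm opt})$. By (5.1), for $k\in\mathcal I$ the strength $\delta_k$ is within $O(\xi_1)$ of the interval with ends $\tau$ and $\delta_*$. Hence
$$\Delta L(k)=\sqrt{mn}\,\delta_k\{R(\delta_k)-1+O(\xi_1)\},\qquad 1/\Lambda-\kappa\xi_1\le R(\delta_k)\le\Lambda+\kappa\xi_1.$$
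By (3.5), $\sqrt{mn}\sum_{k\in\mathcal I}\delta_k$ is at most the loss at the smaller of the two ranks. Summing the increments over $\mathcal I$ gives
$$L(\hat k)-L(k^{\rm opt})\le\begin{cases}(\Lambda-1+\kappa\xi_1)\,L(k^{\rm opt}),&\hat k>k^{\rm opt},\\(1-1/\Lambda+\kappa\xi_1)\,L(\hat k),&\hat k<k^{\rm opt}.\end{cases}$$
Either bound implies (5.2) with $\xi=O(\xi_1)$. This proves (a) and (b).

Part (c) is trivial if $\tau$ and $\delta_*$ have the same limit. Otherwise let $\mu$ be a constant matrix whose strength $\delta_1=\delta$ is fixed strictly between the two limits. Then $\beta_1=0$, so $\varepsilon\to0$. By (a), with probability tending to one, one of $\hat k$ and $k^{\rm opt}$ is 0 and the other is 1. Theorem 1 gives $L(1)/L(0)-R(\delta)\to0$ in probability. So $L(\hat k)/L(k^{\rm opt})$ approaches $\max\{R(\delta),1/R(\delta)\}$, and we take $\delta$ close to the limit of $\tau$. □

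COROLLARY. *Under (3.2), $\Lambda=1$ if and only if*
$$\rho(1-\omega)=2/\delta_*^2.\tag{5.3}$$
*Suppose that (5.3) holds, the noise is Gaussian, and $X$ is randomly rotated before splitting. Then for every $\mu$ and $t\ge1$ with $\xi=\varepsilon_0(\mu)+\sqrt{t/n}\le c$,*
$$\|\widehat X^{(\hat k)}-\mu\|_F^2\le(1+\kappa\xi)\min_k\|\widehat X^{(k)}-\mu\|_F^2$$
*with probability at least $1-\kappa e^{-t}$. On the same event $\hat k=k^{\rm opt}$, unless some $\delta_i$ is within $\kappa\xi$ of $\delta_*$.*

PROOF. Equation (5.3) says that $\tau=\delta_*$. Combine Theorem 2(b) with Lemma 2(b). □

By Lemma 2(a), in this Gaussian setting the method matches the oracle asymptotically whenever the oracle's own error per entry tends to zero.

5.1. *Summary.* With $\omega=0$, equation (5.3) gives Perry's holdout size, which retains at most $2/9$ of the entries. An $(h\times\ell)$-fold scheme has $\rho=(1-1/h)(1-1/\ell)\ge1/4$. Without a penalty it therefore has $\tau<\delta_*$, and it keeps some harmful components. Among such schemes the $(2\times2)$-fold one has the smallest $\Lambda$, in line with the large simulation of Owen and Perry (2009). Every such scheme satisfies (5.3) with
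$$\omega_*=1-\frac2{\rho\delta_*^2}\in[1/9,1).$$
Table 1 gives some values.

TABLE 1. *The worst case ratio $\Lambda$ for unpenalized BCV. The penalty $\omega_*$ that reduces it to one is in parentheses.*

| $m/n$ | $(2\times2)$-fold | $(3\times3)$-fold | $(5\times5)$-fold |
|---|---|---|---|
| 1 | 1.08 (0.111) | 1.61 (0.500) | 2.09 (0.653) |
| 10 | 1.60 (0.545) | 2.31 (0.744) | 2.93 (0.822) |
| 100 | 3.95 (0.926) | 5.43 (0.958) | 6.67 (0.971) |

**6. Exceptions.** The ratio in the Corollary tends to one when $\varepsilon_0\to0$. Here we show that a small fixed bound on $\varepsilon_0$ is not enough, for BCV or for any other rule that ignores the scale of the data. The reason is that part of the noise can be relabeled as signal.

THEOREM 3. *Let the noise be Gaussian, with $m/n$ bounded away from 0 and $\infty$. For every $\alpha>0$ there is a $\lambda>1$ with the following property. If $\tilde k(X)$ is any rank selector, possibly randomized, that is invariant under positive scaling of $X$, then*
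$$\liminf_{n\to\infty}\ \sup_{\mu:\,\varepsilon_0(\mu)\le\alpha}\mathbb P\{L(\tilde k)>\lambda L(k^{\rm opt})\}\ge\frac12.$$

PROOF. Fix a small $\vartheta\in(0,1/2)$ and choose $\delta\in(2,\delta_*)$ with $f_L(\delta)=\vartheta/4$. Let $M$ have rank $q=\lfloor c_2n\rfloor$, with all $q$ strengths equal to $\delta$. Let $X=M+Z$ and $Z=Z_1+Z_2$, where $Z_1$ and $Z_2$ are independent Gaussian matrices with entry variances $\vartheta$ and $1-\vartheta$. Let $L_1$ and $L_2$ be the losses for the targets $M$ and $M+Z_1$.

The arguments about the loss in Sections 4 and 5 do not involve the splits, and so hold without the term $\beta_q$. Take $c_2$ small in terms of $\vartheta$. Then, with probability tending to one, $L_1(k)\ge L_1(q)$ for $k\ge q$, and for all $k\le q$
$$\frac\vartheta8\le\frac{\Delta L_1(k)}{\sqrt{mn}}\le\frac\vartheta2,\qquad\sqrt{mn}\le\sigma_k(X)^2\le\kappa n.$$

The matrix $Z^\perp=Z_1-\vartheta Z$ is independent of $X$. For the singular triples of $X$ we have $\Delta L_1(k)=2\sigma_ku_k'Zv_k-\sigma_k^2$, and so
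$$\Delta L_2(k)=(1-\vartheta)\Delta L_1(k)-\vartheta\sigma_k^2-2\sigma_ku_k'Z^\perp v_k.$$
With probability tending to one, the last term is $O(\sqrt{n\log n})$ for all $k\le q$. Then $\Delta L_2(k)\le-\vartheta\sqrt{mn}/8$ for all $k\le q$.

If $\tilde k\ge q/2$, it follows that $L_1(\tilde k)-\min L_1\ge\vartheta q\sqrt{mn}/16$. If $\tilde k<q/2$, the same holds for $L_2$. Also $\min L_i\le L_i(0)\le\kappa n^2$ with probability tending to one. So for some fixed $\lambda>1$, at least one of the events $L_i(\tilde k)>\lambda\min L_i$ has probability at least $1/2-o(1)$.

The first event concerns the signal $M$. Given $Z_1$, scale invariance shows that the second concerns the signal $(M+Z_1)/\sqrt{1-\vartheta}$ in unit variance noise. With probability tending to one, both signals have $\varepsilon_0\le\kappa(\sqrt{c_2}+\sqrt\vartheta)$. This is below $\alpha$ when $\vartheta$ and $c_2$ are small. □

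**7. Discussion.** For nearly low rank signals, balanced splits and i.i.d. noise, BCV keeps the components whose strength exceeds $\tau$, and the oracle keeps those whose strength exceeds $\delta_*$. To first order the holdout affects the selected rank only through $\rho$, and the penalty in (3.1) cancels that effect. The number of folds can then be chosen on computational grounds.

Several cases are not covered. We need the held out fractions to stay away from zero, which excludes Gabriel's $1\times1$ holdouts, and we need a bounded aspect ratio. Rotation destroys the independence of non-Gaussian noise, so for such noise the condition on $\beta_q$ remains a real restriction. Unequal noise variances and the nonnegative matrix factorization are also outside our results.
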